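# Min-Max LQC With Stagewise Constraints: A Linear-Time Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bertsimas and Brown treat stochastic linear-quadratic control (LQC) by minimizing the worst-case cost over a ball of disturbances. Without constraints, their control law has an online cost linear in the horizon $N$. They leave open whether the constrained problem admits a similar simplification. We show that it does when the constraints are convex and act stage by stage. We assume self-concordant barriers for the constraints, a strictly feasible control, and a bound $\chi$ on the average ratio of the slacks at the optimum to the slacks at that control. For fixed stage dimensions and barrier complexity, a deterministic algorithm then solves the unrelaxed min-max problem, to accuracy $\epsilon$ relative to the starting value, in $\mathcal O(N\log(1/\epsilon)\log(\chi/\epsilon))$ real arithmetic operations. A second algorithm takes $\mathcal O(N\log(N\chi/\epsilon))$ operations. Neither needs offline computation, stability, or controllability. The main tool is an interior-point method for stagewise convex programs whose total work is linear in $N$, with no factor of $\log N$.**

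***Index Terms*—Control with constraints, interior-point methods, linear-quadratic control, robust optimization.**

## I. Introduction

The Riccati recursion solves an $N$-stage linear-quadratic problem with a fixed amount of work per stage. This efficiency is hard to retain when the controls and states are constrained, or when the cost must be protected against unfavorable disturbances.

Bertsimas and Brown [1] address both needs by minimizing the largest cost over a ball of disturbance sequences. They formulate this problem as a semidefinite program (SDP). Without constraints, they reduce it to a scalar convex search whose online cost, after an offline eigenvalue decomposition, is linear in $N$ [1, Th. 4 and Cor. 2]. With constraints, they turn to a second-order cone (SOCP) approximation. Their conclusion notes its superlinear cost and poses further simplification as an open question.

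In this paper, we extend the linear bound to problems with stagewise convex constraints, given barriers, a strictly feasible control, and a slack bound (Assumption 1). The approach has the following features.

1) It solves the min-max problem itself, to any prescribed accuracy, and returns a feasible control.
2) It is deterministic, and its total work at fixed relative accuracy and slack bound is $\mathcal O(N)$. This order is optimal, since the output has $N$ stages.
3) The system may be time varying and unstable. Its data affect the guarantee only through the slack bound and the starting value against which accuracy is measured.

The closest work on this problem is by Banjac *et al.* [2], who use a result of Ben-Tal and den Hertog [3] to replace the approximation in [1] by an exact SOCP. That SOCP contains a generally dense matrix with order $N^2$ entries, and the standard interior-point bound for it is $\mathcal O(N^{3.5})$ per digit of accuracy. Mannini and Rawlings [4] obtain a scalar search for the feedback version of the problem, without control or state constraints. For constrained problems without disturbances, Riccati-based Newton steps [5] give $\mathcal O(N^{1.5})$ per digit under the usual path-following analysis. The small-treewidth solvers of Dong, Lee, and Ye [6] and Gu and Song [7] reduce this to $N\,\mathrm{polylog}(N)$ by randomized sketching, but they do not directly apply to the dense formulations in [1] and [2]. We give stagewise formulations of the min-max problem, together with a solver that needs neither randomization nor logarithmic factors in $N$. We do not improve the dependence of [7] on the stage dimension.

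Section II states the problem and collects background. Section III develops the stagewise formulations, and Section IV develops the solver. Section V combines them in the main result, Theorem 3. Section VI concludes.

## II. Problem Statement and Preliminaries

Consider the system and cost

$$x_{k+1}=A_kx_k+B_ku_k+C_kw_k,\qquad k=0,\dots,N-1,$$

$$J(u,w)=\sum_{k=1}^{N}\left(x_k^TQ_kx_k+2q_k^Tx_k\right)+\sum_{k=0}^{N-1}\left(u_k^TR_ku_k+2r_k^Tu_k\right),$$

where $x_0$ is known, $Q_k\succeq0$, and $R_k\succ0$. The vectors $x_k,u_k,w_k$ have dimension at most $n$. Unmarked norms are Euclidean or spectral. We count exact real arithmetic operations, comparisons, and square roots.

### A. The Min-Max Problem

Let $J_0$ be the unconstrained minimum of $J(\cdot,0)$. For $\gamma\ge0$, set

$$F(u)=\max_{\|w\|\le\gamma}J(u,w)-J_0 .$$

This nonnegative function is the objective of [1, eq. (16)]. Writing $\bar x_k$ for the state when $w=0$, our problem is

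$$F^*=\min_{u\in\mathcal U}F(u),\qquad \mathcal U=\{u\mid g_k(\bar x_k,u_k)\in\mathcal K_k,\ k=0,\dots,N-1\}.\tag{1}$$

Each $g_k$ is an affine map with at most $m$ components. Each $\mathcal K_k$ is closed and convex, has nonempty interior, and contains no line. We also allow up to $m$ linear equations in $(\bar x_k,u_k)$ at each stage. Since $F$ is strongly convex, (1) has a unique minimizer $u^*$ whenever it is feasible.

*Assumption 1:* We are given the following.

a) A $\nu$-self-concordant barrier $\psi_k$ for each $\mathcal K_k$, with $\nu\ge1$, whose gradient and Hessian take $T$ operations to evaluate.

b) A control $u^0\in\mathcal U$ with $g_k^0=g_k(\bar x^0_k,u^0_k)\in\operatorname{int}\mathcal K_k$ for all $k$.

c) A number $\chi\ge1$ with $\ell(u^*)\le\chi$, where

$$\ell(u)=1-\frac1{\nu N}\sum_k\nabla\psi_k(g_k^0)^T\left(g_k(\bar x_k,u_k)-g_k^0\right).$$

For $m$ linear inequalities per stage, take $g_k$ to be the slacks and $\psi_k$ the logarithmic barrier, with $\nu=m$. Then $\ell(u)$ is exactly the average ratio of a slack at $u$ to the same slack at $u^0$.

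### B. Results From Convex Optimization

We use the $\mathcal S$-lemma in the following form (see [8]).

*Lemma 1:* For any quadratic function $\Psi$,

$$\max_{\|w\|\le1}\Psi(w)=\min_{\lambda\ge0}\Big\{\lambda+\sup_w\big(\Psi(w)-\lambda\|w\|^2\big)\Big\},$$

and the minimum is attained.

Now let $\phi$ be a $\nu$-self-concordant barrier for a closed convex set $K$ containing no line. Its Hessian $H(z)$ is positive definite, and we write $\|a\|_z^2=a^TH(z)a$ and $(\|s\|_z^*)^2=s^TH(z)^{-1}s$. The next facts are standard [9, Ch. 4].

*Lemma 2:* Let $z\in\operatorname{int}K$.

a) If $r=\|z'-z\|_z<1$, then $z'\in\operatorname{int}K$ and $(1-r)^2H(z)\preceq H(z')\preceq(1-r)^{-2}H(z)$.

b) $|D^3\phi(z)[a,b,b]|\le2\|a\|_z\|b\|_z^2$.

c) $\nabla\phi(z)^T(z'-z)\le\nu$ for all $z'\in K$.

Part c) shows that $\ell\ge0$ on $\mathcal U$. We also recall that barrier parameters add over products, that $-\log\det$ has parameter equal to the matrix order, and that $-\log(\rho-\|a\|^2)$ has parameter one. We include a proof of the following familiar gap estimate because our sets may be unbounded.

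*Lemma 3:* If $\|s+\nabla\phi(z)\|_z^*\le1/4$, then $s^T(z-z')\le2\nu$ for all $z'\in K$.

*Proof:* Put $r=\|z'-z\|_z$ and $a=\nabla\phi(z)^T(z'-z)\le\nu$. Then $s^T(z-z')\le a+r/4$, which suffices if $r\le1$. Otherwise let $z''=z+(z'-z)/(2r)$. Integrating Lemma 2a) gives $\nabla\phi(z'')^T(z'-z)\ge a+7r/24$. Lemma 2c) at $z''$ bounds the left side by $\nu/(1-1/(2r))\le2\nu$. □

## III. An Exact Stagewise Formulation

### A. Scaling the Problem

Replacing $C_k$ by $\gamma C_k$, we may take $\gamma=1$. The Riccati recursion completes the square in the nominal cost:

$$J(u,0)-J_0=\|y(u)\|^2,\qquad y_k=D_k\big(u_k-u_k^{\mathrm R}(\bar x_k)\big).\tag{2}$$

Here $D_k$ is nonsingular and $u_k^{\mathrm R}$ is the affine Riccati feedback. One forward pass recovers $u$ from $y$.

Factor $Q_k=\Theta_k^T\Theta_k$, and define

$$o_k=\Theta_k(x_k-\bar x_k),\qquad f_k=\Theta_k(\bar x_k-\bar x_k^0).$$

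Let $G$ be the linear map $w\mapsto(o_1,\dots,o_N)$. Define $h$ by $h^Tw=\sum_k(Q_k\bar x_k^0+q_k)^T(x_k-\bar x_k)$; one backward adjoint pass computes it. Expanding the cost gives

$$F(u)=\|y\|^2+\max_{\|w\|\le1}\Psi(u,w),\qquad \Psi(u,w)=\|Gw\|^2+2f^TGw+2h^Tw.\tag{3}$$

The maximum in (3) is convex in $u$. Optimality of $u^*$ therefore gives the first inequality in

$$F(u)-F^*\ge\|y(u)-y(u^*)\|^2\ge\|f(u)-f(u^*)\|^2,\qquad u\in\mathcal U,\tag{4}$$

and comparing the quadratic terms in (2) gives the second.

To scale the problem, we must estimate $\|G\|$ within a factor independent of $N$. Introduce the Gramians

$$\Sigma_0=0,\quad \Sigma_{k+1}=A_k\Sigma_kA_k^T+C_kC_k^T,\qquad W_N=0,\quad W_k=A_k^T(Q_{k+1}+W_{k+1})A_k .$$

The next lemma is a time-varying counterpart of the bound by twice the sum of the Hankel singular values [10]. Its scalar case is a weighted Hardy inequality [11]. See [12] for related bounds in time-varying model reduction.

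*Lemma 4:* Let $\varsigma=\max_{1\le k\le N}\operatorname{Tr}\big(\Sigma_k(Q_k+W_k)\big)$. Then $\varsigma/n\le\|G\|^2\le4n\varsigma$.

*Proof:* The $k$th trace is the squared Frobenius norm of the block of $G$ mapping $(w_0,\dots,w_{k-1})$ to $(o_k,\dots,o_N)$. This block has rank at most $n$, which proves the lower bound.

For the upper bound, we may assume by continuity that every $A_k$ is invertible. Changing state coordinates, we may then take $A_k=I$.

On $[0,2N]$, consider $\dot x=C(t)w$, $o=\Theta(t)x$, $x(0)=0$, where $(C,\Theta)$ equals $(C_k,0)$ on $[2k,2k+1)$ and $(0,\Theta_{k+1})$ on $[2k+1,2k+2)$. Apply $w_k$ on the first of these intervals and zero on the second. The input and output energies are then $\|w\|^2$ and $\|Gw\|^2$. For $\iota>0$, set

$$\Sigma(t)=\iota I+\int_0^tCC^T,\qquad W(t)=\iota(2N+1-t)I+\int_t^{2N}\Theta^T\Theta .$$

As $\iota\to0$, we have $\max_t\operatorname{Tr}(\Sigma W)\le\varsigma+o(1)$.

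Let $P=\Sigma^{-1/2}(\Sigma^{1/2}W\Sigma^{1/2})^{1/2}\Sigma^{-1/2}$, so that $P\Sigma P=W$. The eigenvalues of $\Sigma P$ are the positive square roots of those of $\Sigma W$. Hence $a=2\max_t\operatorname{Tr}(\Sigma P)$ satisfies $a^2\le4n\varsigma+o(1)$. With $Y=-\dot P$, differentiation gives

$$Y\Sigma P+P\Sigma Y=X,\qquad X=\iota I+\Theta^T\Theta+PCC^TP\succ0 .$$

Lyapunov's theorem implies $Y\succ0$. Moreover, $\operatorname{Tr}(Y^{-1}X)=2\operatorname{Tr}(\Sigma P)\le a$, so $X\preceq aY$. Therefore

$$\frac d{dt}\big(a\,x^TPx\big)\le-\|o\|^2-\|C^TPx\|^2+2a\,x^TPCw\le a^2\|w\|^2-\|o\|^2 .$$

Integrate, and let $\iota\to0$. □

*Proposition 1:* In $\mathcal O(Nn^3)$ operations, we can either certify that $u^0$ is optimal or rescale the cost so that

$$\|G\|\le1,\qquad\|h\|\le\tfrac12,\qquad\frac1{5n^2}\le F(u^0)\le1.\tag{5}$$

*Proof:* Compute $M=\|y(u^0)\|^2+2\|h\|+4n\varsigma$. Since $f(u^0)=0$, (3) and Lemma 4 give $F(u^0)\le M$. Choosing $w$ along $h$ gives $F(u^0)\ge\|y(u^0)\|^2+2\|h\|$. Choosing a top singular vector of $G$, suitably signed, gives $F(u^0)\ge\|G\|^2\ge\varsigma/n$. Thus $M\le5n^2F(u^0)$. If $M=0$, then $u^0$ is optimal. Otherwise divide the cost by $M$. □

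We assume (5) from now on.

### B. Eliminating the Disturbance

For $\lambda\ge0$, define the jointly convex function

$$F_\lambda(u)=\|y(u)\|^2+\lambda+\sup_w\big(\Psi(u,w)-\lambda\|w\|^2\big).$$

It satisfies

$$F(u)\le F_{\lambda'}(u)\le F_\lambda(u)+\lambda'-\lambda\qquad(\lambda'\ge\lambda\ge0).\tag{6}$$

By Lemma 1, $F_{\lambda^*}(u^*)=F^*$ for some $\lambda^*$. The supremum is then finite and nonnegative, so $\|G\|^2\le\lambda^*\le1$.

Factor $W_k=Y_k^TY_k$, with $Y_k$ of full row rank, and put $\eta_k=Y_k(x_k-\bar x_k)$. Then $\eta_0=0$, the vector $\eta_N$ is empty, and

$$\begin{bmatrix}\eta_{k+1}\\o_{k+1}\end{bmatrix}=U_k\eta_k+V_kw_k,\qquad U_k=\begin{bmatrix}Y_{k+1}\\\Theta_{k+1}\end{bmatrix}A_kY_k^{+},\quad V_k=\begin{bmatrix}Y_{k+1}\\\Theta_{k+1}\end{bmatrix}C_k.\tag{7}$$

The recursion for $W_k$ gives $U_k^TU_k=I$. Thus the unforced output from a state $\eta$ has norm $\|\eta\|$, and $\|V_k\|\le\|G\|\le1$.

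Given symmetric matrices $P_k$ and vectors $p_k$ of the dimension of $\eta_k$, write $\tilde P_k=\operatorname{diag}(P_k,I)$ and $\tilde p_k=(p_k,f_k)$. We now apply the standard recursion of linear-quadratic games [13].

*Proposition 2:* Starting from empty $P_N$ and $p_N$, set

$$\begin{aligned}
\Lambda_k&=\lambda I-V_k^T\tilde P_{k+1}V_k,\qquad v_k=V_k^T\tilde p_{k+1}+h_k,\qquad \sigma_k=v_k^T\Lambda_k^{-1}v_k,\\
P_k&=U_k^T\big(\tilde P_{k+1}+\tilde P_{k+1}V_k\Lambda_k^{-1}V_k^T\tilde P_{k+1}\big)U_k,\\
p_k&=U_k^T\big(\tilde p_{k+1}+\tilde P_{k+1}V_k\Lambda_k^{-1}v_k\big).
\end{aligned}\tag{8}$$

a) We have $\lambda>\|G\|^2$ if and only if every $\Lambda_k\succ0$. In this case, $F_\lambda(u)=\|y\|^2+\lambda+\sum_k\sigma_k$.

b) If $u=u^*$ and $\lambda=\lambda^*+\epsilon_0$, with $0<\epsilon_0\le1$, then $\|P_k\|$, $\|p_k\|$, and $\sigma_k$ are at most $20/\epsilon_0$.

*Proof:*

a) The $\Lambda_k$ are the pivots in backward block elimination of $\lambda I-G^TG$, which proves the equivalence. Let $\mathcal V_k(\eta)$ be the maximum of

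$$\sum_{j\ge k}\left(\|o_{j+1}\|^2+2f_{j+1}^To_{j+1}+2h_j^Tw_j-\lambda\|w_j\|^2\right)$$

along (7), starting at $\eta_k=\eta$. Maximizing one stage at a time gives $\mathcal V_k(\eta)=\eta^TP_k\eta+2p_k^T\eta+\sum_{j\ge k}\sigma_j$. Now take $k=0$ and $\eta=0$.

b) By (4) and (5), $\|f(u^*)\|\le1$. For $\|\eta\|\le1$, the sum above is at most

$$(1+\|G\|\|w\|)^2+2(1+\|w\|)+\|w\|-\lambda\|w\|^2\le3+5\|w\|-\epsilon_0\|w\|^2\le10/\epsilon_0 .$$

At $w=0$ it is at least $-2$. Hence $|\mathcal V_k|\le10/\epsilon_0$ on the unit ball. Evaluating at $0$ and $\pm\eta$ bounds the coefficients. □

Alternatively, we may let $\lambda,P_k,p_k,\sigma_k$ be decision variables and impose dissipation inequalities; see [14] for stagewise inequalities of this kind in robust predictive control. Let $S_k$ be the symmetric matrix of the following quadratic form in $(\eta,w,t)$:

$$\begin{aligned}
&\eta^TP_k\eta+2t\,p_k^T\eta+\sigma_kt^2+\lambda\|w\|^2-2t\,h_k^Tw\\
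&\quad-(U_k\eta+V_kw)^T\tilde P_{k+1}(U_k\eta+V_kw)-2t\,\tilde p_{k+1}^T(U_k\eta+V_kw).
\end{aligned}\tag{9}$$

It has order at most $2n+1$ and is affine in the decision variables and $\bar x_{k+1}$.

*Theorem 1:* The infimum of

$$\begin{array}{ll}\text{minimize}&\lambda+\sum_k(\rho_k+\sigma_k)\\ \text{subject to}&u\in\mathcal U,\quad\lambda\ge0,\quad\rho_k\ge\|y_k\|^2,\quad S_k\succeq0\quad(0\le k<N)\end{array}\tag{10}$$

equals $F^*$. At every feasible point, the objective is at least $F(u)$.

*Proof:* Set $t=1$ and sum (9) along (7). The terms in $P_k$ and $p_k$ telescope, leaving $\Psi(u,w)\le\lambda\|w\|^2+\sum_k\sigma_k$. This proves the second claim.

Conversely, take $u=u^*$, $\lambda>\lambda^*$, $\rho_k=\|y_k\|^2$, and the solution of (8). Bellman's inequality for $\mathcal V_k$ says that (9) is nonnegative at $t=1$. By homogeneity and continuity, $S_k\succeq0$. The objective is $F_\lambda(u^*)\le F^*+\lambda-\lambda^*$. □

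## IV. A Linear-Time Interior-Point Method

The notation in this section is independent of Section III. By a *chain program* we mean

$$\text{minimize}\quad c^Tz\qquad\text{subject to}\quad z\in z^0+L,\quad z_i\in K_i\quad(i=1,\dots,N),\tag{11}$$

where

$$L=\{z\mid \exists\,\xi:\ (\xi_{i-1},z_i,\xi_i)\in L_i,\ i=1,\dots,N\}.$$

The $L_i$ are given linear subspaces. The blocks $z_i$ and the *interfaces* $\xi_i$ have dimension at most $d$, and $\xi_0,\xi_N$ are empty. Each $K_i$ is closed, convex, and free of lines. It has a $\nu$-self-concordant barrier $\phi_i$, whose gradient and Hessian take $T$ operations. We assume $z_i^0\in\operatorname{int}K_i$ and set $s_i^0=-\nabla\phi_i(z_i^0)$. After adding empty blocks, we may assume that $N$ is a power of two.

Several ingredients below are known. Delayed Hessian updates go back to Karmarkar [15]. Controlling blockwise errors by a potential comes from [16] and [17]. Elimination on a tree is nested dissection [18], and an implicit multiscale representation of the iterate is central to [6].

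Two changes remove the logarithmic factors. First, we keep the errors bounded with a potential that has a pole, in place of an exponential potential whose steepness grows with $\log N$. Second, each tree node holds back its updates until their exact norm reaches a threshold depending on its height. Level-dependent scheduling is used for a different purpose in [19].

### A. Anchors and Margins

Fix $\delta=10^{-2}$ and $\theta=10^{-5}$. For a pair $(z_i,s_i)$, define the *error* and the *margin*

$$e_i=\big(s_i+\nabla\phi_i(z_i)\big)/\delta,\qquad b_i=1-(\|e_i\|_{z_i}^*)^2 .$$

Each block stores an *anchor* $(\hat z_i,\hat s_i)$, which is an earlier value of $(z_i,s_i)$. Its error, margin, and Hessian are denoted $\hat e_i$, $\hat b_i$, and $\hat H_i$. We measure displacements by

$$|(\Delta z_i,\Delta s_i)|_i^2=\Delta z_i^T\hat H_i\Delta z_i+\Delta s_i^T\hat H_i^{-1}\Delta s_i .$$

*Lemma 5:* Suppose $\hat b_i>0$ and $|(z_i-\hat z_i,s_i-\hat s_i)|_i\le\theta\hat b_i$. Then $z_i\in\operatorname{int}K_i$,

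$$\|e_i-\hat e_i\|^*_{z_i}\le0.003\,\hat b_i,\qquad\text{and}\qquad|b_i-\hat b_i|\le0.01\,\hat b_i .$$

*Proof:* Put $r=\theta\hat b_i\le\theta$. Lemma 2a) gives interiority and, on integration, $\|\nabla\phi_i(z_i)-\nabla\phi_i(\hat z_i)\|^*_{\hat z_i}\le r/(1-r)$. Hence $\|e_i-\hat e_i\|_{z_i}^*\le3r/\delta$. Moving the base point from $\hat z_i$ to $z_i$ changes the norm of $\hat e_i$ by at most $2r$. Thus $\|e_i\|_{z_i}^*$ is within $0.004\,\hat b_i$ of $\|\hat e_i\|^*_{\hat z_i}<1$. Squaring proves the last claim. □

We will correct the errors using

$$\omega_i=\hat b_i^{-5},\qquad g_i=\omega_i\hat e_i,\qquad\Omega=\Big(\sum_i\omega_i^2\Big)^{1/2}.$$

### B. Delayed Updates on a Tree

Place the blocks, in order, at the leaves of a complete binary tree. We identify a node $v$ with its interval of blocks. A *message* at $v$ is a vector $\zeta=(\xi_-,\xi_+,\alpha,t,\mu)$. The last three entries are arbitrary scalars. The pair $(\xi_-,\xi_+)$ consists of values for the two outer interfaces of $v$ that are attainable under the relations $L_i$, $i\in v$. Messages form a linear space of dimension $\mathcal O(d)$.

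Given $\zeta$, let $\Delta z$ minimize

$$\sum_{i\in v}\Big(\tfrac12\Delta z_i^T\hat H_i\Delta z_i+(\alpha g_i+tc_i+\mu s_i^0)^T\Delta z_i\Big)\tag{12}$$

subject to these relations and outer interface values. Let $E_v(\zeta)$ be the minimum, and put

$$\Delta s_i=-\alpha g_i-\hat H_i\Delta z_i.\tag{13}$$

The minimizer is unique, and $X_v(\zeta)=(\Delta z_i,\Delta s_i)_{i\in v}$ is linear in $\zeta$. Define the seminorm

$$\|\zeta\|_v^2=\sum_{i\in v}\hat b_i^{-2}\,|X_v(\zeta)_i|_i^2 .$$

The *summary* of $v$ consists of its message space, the quadratic forms $E_v$ and $\|\cdot\|_v^2$, and the number $\sum_{i\in v}\omega_i^2$. If $v$ has children $v',v''$, it also includes a linear *splitting* $\zeta\mapsto(\zeta',\zeta'')$ with $X_v(\zeta)=(X_{v'}(\zeta'),X_{v''}(\zeta''))$.

*Lemma 6:* The summary of a leaf takes $\mathcal O(d^3+T)$ operations to compute. Any other summary takes $\mathcal O(d^3)$ operations, given those of the children.

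*Proof:* At a leaf, (12) is an equality-constrained quadratic problem of size $\mathcal O(d)$. At an internal node, minimize $E_{v'}+E_{v''}$ over the shared interface, subject to membership in both message spaces. This convex quadratic problem attains its minimum because (12) does. Its optimality conditions are therefore a consistent linear system of size $\mathcal O(d)$, with right side linear in $\zeta$. Gaussian elimination gives the message space and a solution linear in $\zeta$. This solution is a splitting, by uniqueness in (12). The rest follows by substitution and addition. □

Each node also holds a message $\zeta_v$, called its *buffer*. The current iterate is represented as

$$(z_i,s_i)=(\hat z_i,\hat s_i)+\sum_{v\ni i}X_v(\zeta_v)_i.\tag{14}$$

Initially the anchors are $(z_i^0,s_i^0)$ and the buffers are zero. A node of height $j\ge0$ has *threshold* $\theta_j=\theta/(2(j+1)^2)$, so that $\sum_j\theta_j<\theta$. To *flush* a node $v$, we do the following.

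1) If $v$ is a leaf, add $X_v(\zeta_v)$ to its anchor and set $\zeta_v=0$.
2) Otherwise split $\zeta_v$, add the parts to the children's buffers, and set $\zeta_v=0$. Then flush each child whose buffer has seminorm at least its threshold.
3) Recompute the summary of $v$.

Flushing the root leaves (14) unchanged. Indeed, splitting preserves the sum, and an anchor changes only when every buffer above it is zero. Afterward, every buffer is below its threshold.

### C. Following a Path

We move $(t,\mu)$ along a polygonal path that starts at $(0,1)$, maintaining

$$z\in z^0+L,\qquad s\in tc+\mu s^0+L^\perp.\tag{15}$$

Consider a segment with increment $(t',\mu')$. Put $a=t'c+\mu's^0$, and let $\kappa\in[0,1]$ be the fraction of the segment completed. Let $p$ be the $z$-part of $X_{\rm root}(0,t',\mu')$. With $\hat H=\operatorname{diag}(\hat H_i)$, optimality in (12) gives

$$a^T\Delta z=-p^T\hat H\Delta z\qquad\forall\,\Delta z\in L.\tag{16}$$

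In particular, $\|p\|_{\hat H}^2=-2E_{\rm root}(0,t',\mu')$ is available from the root summary. If $p=0$, then $a\in L^\perp$ and we skip the segment. Otherwise we repeat the following *step* until $\kappa=1$.

a) Using the current anchors, set $\dot\kappa=\sqrt N/\|p\|_{\hat H}$ and $\beta=\sqrt N/(2\Omega)$.

b) Let the root buffer grow from zero at the constant rate $(\beta,\dot\kappa t',\dot\kappa\mu')$, until it reaches its threshold or $\kappa$ reaches one.

c) Flush the root.

The duration of b) is computed in closed form. Thus the algorithm is discrete, while (14) traces a continuous, piecewise linear curve in an artificial time $\tau$. Dots denote derivatives in $\tau$. The estimates below hold for every finite initial part of the run.

*Proposition 3:* At all times, (15) and the hypothesis of Lemma 5 hold. Moreover,

$$\|\dot z\|_{\hat H}\le\tfrac32\sqrt N,\qquad\|\dot s\|_{\hat H^{-1}}\le2\sqrt N,\qquad\dot\kappa\,(-a^T\dot z)\ge N/2.\tag{17}$$

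*Proof:* The optimality conditions for (12) at the root, together with (13), preserve (15). During b), no buffer exceeds its threshold. By (14), block $i$ is therefore within $\hat b_i\sum_j\theta_j\le\theta\hat b_i$ of its anchor. Lemma 5 shows that the iterate is interior with positive margin, and so is any new anchor. The first claim follows by induction.

Next, $\dot z=\dot\kappa p+p'$, where $p'$ minimizes $\frac12\|p'\|_{\hat H}^2+\beta g^Tp'$ over $L$. Hence

$$\|p'\|_{\hat H}\le\beta\|g\|_{\hat H^{-1}}\le\beta\Omega=\sqrt N/2 .$$

This and (13) give the first two bounds. By (16), $-a^T\dot z\ge\frac12\sqrt N\|p\|_{\hat H}$, which gives the third. □

Small margins would force frequent flushes. We now show that few margins can be small.

*Proposition 4:* At all times, $\Phi=\sum_ib_i^{-4}\le C_1N$, where $C_1$ is an absolute constant.

*Proof:* Let $H_i=\nabla^2\phi_i(z_i)$. By (13),

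$$\delta\dot e_i=-\beta\omega_i\hat e_i+(H_i-\hat H_i)\dot z_i .$$

Lemma 2a) bounds the dual norm of the last term by $3\theta\|\dot z_i\|_{z_i}$. Using $\|e_i\|_{z_i}^*<1$ and Lemma 2b), we obtain

$$\begin{aligned}-\dot b_i&=2e_i^TH_i^{-1}\dot e_i-D^3\phi_i(z_i)[\dot z_i,H_i^{-1}e_i,H_i^{-1}e_i]\\&\le-\frac{2\beta}\delta\,\omega_i\,e_i^TH_i^{-1}\hat e_i+3\|\dot z_i\|_{\hat z_i}.\end{aligned}$$

Lemma 5 gives $\omega_i/2\le b_i^{-5}\le2\omega_i$ and $e_i^TH_i^{-1}\hat e_i\ge1-b_i-0.003$. If $b_i\le1/4$, this inner product is at least $1/2$. If $b_i>1/4$, it is at least $-1$ and $\omega_i\le2\cdot4^5$. In either case,

$$b_i^{-5}\,\omega_i\,e_i^TH_i^{-1}\hat e_i\ge\omega_i^2/4-C_0$$

for an absolute constant $C_0\ge1$. Since $2\beta/\delta=100\sqrt N/\Omega$, the Cauchy–Schwarz inequality and (17) yield

$$\frac{\dot\Phi}4\le9\Omega\sqrt N-\frac{100\sqrt N}\Omega\Big(\frac{\Omega^2}4-C_0N\Big).$$

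This is negative when $\Omega^2\ge7C_0N$. When $\Omega^2<7C_0N$, Hölder's inequality gives

$$\Phi\le2\sum_i\omega_i^{4/5}\le2N^{3/5}\Omega^{4/5}\le2(7C_0)^{2/5}N .$$

Finally, $\Phi$ starts at $N$ and is continuous across flushes. It therefore never exceeds the last bound. □

### D. Counting the Operations

*Proposition 5:* Up to time $\tau$, there are $\mathcal O(N\tau)$ node flushes, apart from one root flush at the end of each segment.

*Proof:* Let $v$ have height $j$. Consider the interval between a flush of $v$, or the start of the run, and its next flush. The anchors and buffers strictly below $v$ are constant on this interval. The buffers strictly above $v$ are zero at both flushes. By (14), the displacement $X_v(\zeta_v)$ at the second flush is exactly the change of the iterate on $v$ over the interval.

Put $M_v=\max_{i\in v}\hat b_i^{-1}$. If the second flush is caused by the threshold, then

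$$\theta_j\le\int M_v\Big(\sum_{i\in v}|(\dot z_i,\dot s_i)|_i^2\Big)^{1/2}d\tau,\tag{18}$$

where the integral is over this interval.

The $N2^{-j}$ nodes of height $j$ are disjoint. Summing over them and using Lemma 5 and Proposition 4, we have

$$\sum_vM_v^2\le(N2^{-j})^{1/2}\Big(\sum_i\hat b_i^{-4}\Big)^{1/2}=\mathcal O(N2^{-j/2}).$$

Also, $\sum_i|(\dot z_i,\dot s_i)|_i^2\le7N$ by (17). By Cauchy–Schwarz, the integrands in (18) sum to $\mathcal O(N2^{-j/4})$ at each time. Hence the number of threshold flushes at height $j$ is $\mathcal O\big((j+1)^22^{-j/4}N\tau\big)$. The series in $j$ converges. □

It remains to choose a path of short duration. The estimate (20) below parallels the length estimates for central paths in [20].

*Theorem 2:* Suppose we are given $\chi\ge1$, $\epsilon\in(0,1/2]$, and $\Delta>0$ such that $c^T(z^0-z')\le\Delta$ for every $z'$ feasible in (11). A deterministic algorithm finds, in

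$$\mathcal O\big(N(d^3+T)\sqrt\nu\,\log(\nu\chi/\epsilon)\big)$$

operations, a feasible $z$ such that $c^Tz\le c^Tz'+\epsilon\Delta$ for every feasible $z'$ with $(s^0)^T(z'-z^0)\le\chi\nu N$.

*Proof:* Scale $c$ so that $\Delta=N$. All margins are positive, so Lemma 3 and (15) give the first inequality below, at all times and for all feasible $z'$. Lemma 2c) gives the second:

$$(tc+\mu s^0)^T(z-z')\le2\nu N,\qquad(s^0)^T(z^0-z')\le\nu N.\tag{19}$$

Suppose a segment starts at $z^{\rm in}$ and has reached $z$ after time $\tau$. By (17) and Cauchy–Schwarz,

$$\tau\sqrt{N/2}\le\int\sqrt{\dot\kappa\,(-a^T\dot z)}\,d\tau\le\sqrt{a^T(z^{\rm in}-z)}.\tag{20}$$

Let $q=\lceil\log_2(4\nu\chi/\epsilon)\rceil$, and use the following $2q+1$ segments.

1) Move from $(0,1)$ to $(1,1)$. Here $a=c$, so $a^T(z^{\rm in}-z)\le N$.

2) Keep $t=1$ and halve $\mu$ a total of $q$ times. By (19), $\mu(s^0)^T(z-z^0)\le2\nu N+N$. On the $j$th of these segments, $a=-2^{-j}s^0$ and $\mu\ge2^{-j}$. The second inequality in (19), applied to $z^{\rm in}$, now gives $a^T(z^{\rm in}-z)\le4\nu N$.

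3) Double $(t,\mu)$ a total of $q$ times. Here $a$ is the value of $tc+\mu s^0$ at the start of the segment. Applying (19) at that time gives $a^T(z^{\rm in}-z)\le2\nu N$.

By (20), each segment lasts at most $\sqrt{8\nu}$. Proposition 5 bounds the number of flushes by $\mathcal O(Nq\sqrt\nu)$. In particular, the run terminates, and Lemma 6 gives the operation count. Building the tree, and passing all buffers down at the end to read off $z$, take $\mathcal O(N(d^3+T))$ further operations.

The path ends at $(2^q,1)$. For $z'$ as in the statement, (19) gives

$$2^qc^T(z-z')\le2\nu N+(s^0)^T(z'-z^0)+(s^0)^T(z^0-z)\le4\chi\nu N .$$

Thus $c^T(z-z')\le\epsilon N$, as required. □

## V. Constraints and Complexity Guarantees

### A. The Constrained Control Law

We return to the notation of Sections II and III. Suppose each block of a program is an affine function of two neighboring interfaces and $\mathcal O(d)$ local variables, subject to $\mathcal O(d)$ linear equations. Subtracting a feasible solution and eliminating the local variables puts it in the form (11), at a cost of $\mathcal O(d^3)$ per stage. The two end interfaces are treated as local variables. With this observation, we can prove the main result.

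*Theorem 3:* Under Assumption 1, let $\epsilon\in(0,1/2]$. A control $u\in\mathcal U$ satisfying

$$\|y(u)-y(u^*)\|^2\le F(u)-F^*\le\epsilon F(u^0)\tag{21}$$

can be computed deterministically within either of the following operation counts, which include all preprocessing:

a) $\mathcal O\Big(N\big((n+m)^3+T\big)\sqrt\nu\,\log\dfrac n\epsilon\,\log\dfrac{n\nu\chi}\epsilon\Big)$;

b) $\mathcal O\Big(N\big((n^2+m)^3+T\big)\sqrt{\nu+n}\,\log\dfrac{Nn\nu\chi}\epsilon\Big)$.

*Proof:* The first inequality in (21) is (4). Apply Proposition 1, compute (7), and put $\epsilon_0=\epsilon/(25n^2)$. By (5), it suffices to achieve $F(u)\le F^*+5\epsilon_0$.

a) Bisection with the test in Proposition 2a) finds $\lambda_1\in[\|G\|^2+\epsilon_0,\|G\|^2+2\epsilon_0]$ in $\mathcal O(Nn^3\log(1/\epsilon_0))$ operations. On $[\lambda_1,3]$, consider

$$\mathcal F(\lambda)=\min_{u\in\mathcal U}\Big\{F_\lambda(u)+\frac{\epsilon_0}\chi\,\ell(u)\Big\}.$$

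This function is convex, by joint convexity of the expression in braces. Taking $u=u^*$ and $\lambda=\max(\lambda_1,\lambda^*)$, we see from (6) that $\min\mathcal F\le F^*+3\epsilon_0$.

*Evaluating $\mathcal F$.* For fixed $\lambda$, the matrices $P_k,\Lambda_k$ in (8) do not depend on $u$, and the recursion for $p_k$ is affine. Factor $\Lambda_k^{-1}=Z_k^TZ_k$ and put $a_k=(y_k,Z_kv_k)$. Then $\mathcal F(\lambda)-\lambda$ is the minimum of

$$\sum_k\rho_k+\frac{\epsilon_0}\chi\ell(u)\qquad\text{subject to}\quad\rho_k\ge\|a_k\|^2,\quad u\in\mathcal U.\tag{22}$$

Up to a constant in the objective, this is a chain program with blocks $(a_k,\rho_k,g_k)$ and interfaces $(\bar x_k,p_k)$. It has $d=\mathcal O(n+m)$ and barrier parameter $\nu+1$.

Start from $u^0$, with $\rho_k^0=\|a_k^0\|^2+1/N$. Since $f(u^0)=0$, we have $\sum_k\|a_k^0\|^2\le1+\|h\|^2/\epsilon_0$. The objective of (22) is nonnegative and starts below $\Delta=4/\epsilon_0$. At its minimizer, therefore,

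$$\rho_k=\|a_k\|^2,\qquad\sum_k\|a_k\|^2\le\Delta,\qquad\ell\le\chi\Delta/\epsilon_0 .$$

For this minimizer $z'$, direct calculation gives

$$(s^0)^T(z'-z^0)=\sum_k\big(N\|a_k-a_k^0\|^2-1\big)+\nu N(\ell-1)\le\frac{20\chi}{\epsilon_0^2}\,\nu N .$$

For any $\epsilon_1\in(0,\epsilon_0]$, Theorem 2 thus gives a feasible control attaining $\mathcal F(\lambda)$ within $\epsilon_1$. The cost is $\mathcal O\big(N((n+m)^3+T)\sqrt\nu\log(\nu\chi/\epsilon_1)\big)$.

*Searching over $\lambda$.* Perform $I=\mathcal O(\log(1/\epsilon_0))$ steps of ternary search, enough to reduce the interval length to at most $\epsilon_0$. Use evaluations with $\epsilon_1=\epsilon_0/(I+1)$.

Let $\lambda'<\lambda''$ trisect the current interval, and suppose the estimate at $\lambda'$ is no larger than that at $\lambda''$. Then $\mathcal F(\lambda')\le\mathcal F(\lambda'')+\epsilon_1$. By convexity, $\mathcal F\ge\mathcal F(\lambda'')-\epsilon_1$ on the right third. Discarding that third raises the minimum by at most $\epsilon_1$. The other case is symmetric.

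Finally, evaluate $\mathcal F$ at the right endpoint of the last interval and return the resulting control. By (6) and $\ell\ge0$,

$$F(u)\le\min\mathcal F+I\epsilon_1+\epsilon_0+\epsilon_1\le F^*+5\epsilon_0 .$$

b) Problem (10) is a chain program with blocks $(S_k,y_k,\rho_k,\lambda,g_k)$ and interfaces $(\bar x_k,P_k,p_k,\lambda)$. Its objective is linear in the blocks, since $\sigma_k$ is the last diagonal entry of $S_k$. Here $d=\mathcal O(n^2+m)$, and the barrier parameter is at most $\nu+2n+3$.

Start from $u^0$, with

$$\rho_k=\|y_k\|^2+1,\quad p_k=0,\quad\sigma_k=2,\quad\lambda=4N^2+2,\quad P_k=\pi_kI,\quad\pi_k=2(N-k)+1 .$$

Write $\pi=\pi_{k+1}\in[1,2N-1]$. Since $\|U_k\|,\|V_k\|\le1$, the subtracted quadratic term in (9) is at most

$$\pi(\|\eta\|+\|w\|)^2\le(\pi+1)\|\eta\|^2+(\pi^2+\pi)\|w\|^2 .$$

Also $\tilde p_{k+1}=0$ and $2t\,h_k^Tw\le t^2+\|w\|^2$. Hence $S_k^0\succeq I$. The objective is nonnegative and starts at no more than $\Delta=10N^2$.

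Let $z'$ be the feasible point constructed in Theorem 1 with $\lambda=\lambda^*+\epsilon_0$. Its value is at most $F^*+\epsilon_0$. We bound the contributions to $(s^0)^T(z'-z^0)$ as follows.

- Each matrix block contributes at most $\operatorname{Tr}((S_k^0)^{-1}S_k')\le\operatorname{Tr}S'_k=\mathcal O(n/\epsilon_0)$, by Proposition 2b).
- The blocks $(y_k,\rho_k)$ together contribute at most $\|y(u^*)-y(u^0)\|^2\le1$.
- The copies of $\lambda$ contribute a negative amount.
- The constraints together contribute at most $\chi\nu N$.

Apply Theorem 2 with slack bound $\mathcal O(\chi+n/\epsilon_0)$ and relative accuracy $\epsilon_0/\Delta$. By Theorem 1, the resulting control satisfies $F(u)\le F^*+2\epsilon_0$. □

Part a) extends the scalar search of [1, Th. 4] to the constrained problem, and has no dependence on $N$ beyond the leading factor. Part b) has a single logarithm, and is preferable at very high accuracy.

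### B. Control and State Constraints

Problem (1) includes polyhedral and ellipsoidal constraints on each control, such as $u_k\ge0$. It also includes the single-stage linear state guarantees of [1, Th. 7]. Let $\Sigma_k$ be computed from the original matrices $C_k$. For $w\sim\mathcal N(0,I)$, a lower bound on $\mathbb P(a^Tx_{k+1}\le b)$ is equivalent to

$$a^T(A_k\bar x_k+B_ku_k)+\varrho\sqrt{a^T\Sigma_{k+1}a}\le b,$$

where $\varrho$ is the corresponding normal quantile. With $\varrho=\gamma$, the same inequality enforces $a^Tx_{k+1}\le b$ for all $\|w\|\le\gamma$.

We note two special cases.

*Corollary 1:*

a) Suppose the only constraints place each $u_k$ in a bounded box with nonempty interior, and let $u^0$ consist of the centers. Then (21) is achieved in $\mathcal O(Nn^{3.5}\log^2(n/\epsilon))$ operations, for every system and every $\gamma$.

b) For the nominal problem $\gamma=0$, under Assumption 1, the factor $\log(n/\epsilon)$ in Theorem 3a) may be dropped.

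*Proof:* In a), use the logarithmic barrier on the slacks, so that $m=\nu\le2n$. Opposite slacks have constant sum, so $\ell\equiv1$ and we may take $\chi=1$. In b), $F_\lambda=F+\lambda$, so a single solution of (22), at $\lambda=1$, suffices. □

## VI. Conclusion

Under Assumption 1, the min-max problem of [1] with stagewise convex constraints can be solved to fixed relative accuracy in time linear in the horizon, for a fixed slack bound. This answers the question in [1] for that class of constraints.

As in [1], the optimization is over control sequences. Closed-loop use repeats it at each stage, and needs Assumption 1 each time. We do not cover general constraints coupling the whole horizon, such as the cost-tail constraint of [1, Th. 9]. Our absolute constants are large, and we have not studied rounding errors or practical running times. It remains open whether the two bounds of Theorem 3 can be combined into $\mathcal O(N\log(\chi/\epsilon))$ for fixed stage dimensions.
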